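# DVORETZKY'S THEOREM FOR NONEXPANSIVE MAPS WITH ORTHOGONAL ERRORS

Claude

*Autonomous unpublished manuscript*

**1. Introduction.** Dvoretzky [3] showed that a process $X_n=T_n+Y_n$ tends to zero if the transformations $T_n$ pull it toward the origin and the errors $Y_n$ are martingale differences with summable variances. Derman and Sacks [2] obtained the probability one statement in $R^p$ by rotating $T_n$ onto the first axis at each step. Their rotations are random, which does no harm to martingale differences but destroys orthogonality. We ask what remains of the theorem when the errors are merely orthogonal.

Something more must then be asked of the $T_n$. If $\epsilon_n=\pm1$ are the binary digits of a uniform $X_0$, then $T_n=\epsilon_n(|X_{n-1}|-1/2n)^+$ and $Y_n=\epsilon_n/n$ give $|X_n|\to\infty$. We shall take $T_n$ to be a nonrandom function of $X_{n-1}$ with Lipschitz constant at most $1+\beta_n$, where $\sum\beta_n<\infty$. This admits projections, proximal maps, rotations and foldings, varying arbitrarily with $n$. For such maps, under Dvoretzky's condition of attraction to the origin, we prove that

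$$\sum E|Y_n|^2(\log n)^\kappa<\infty \tag{1}$$

implies convergence with probability one (w.p.1) if $\kappa>\max(2,p-1)$, and does not if $\kappa<\max(2,p-1)$. The case of equality is left open. Thus the critical exponent 2 found by Rademacher [12] and Menshov [11] for orthogonal series persists up to dimension three, and each further dimension costs one logarithm. Derman and Sacks noted that their method does not readily give mean square convergence. In our setting that conclusion is false, even for $p=1$ and $EY_n^2=O(n^{-2})$.

The extensions of Dvoretzky's theorem by Venter [15], Robbins and Siegmund [13], and Jiang and Xiao [4] rest on conditional expectations. The work of Bravo and Cominetti [1] on nonexpansive maps is also based on martingale errors. More general errors are allowed by Ljung [10], Kushner and Clark [8], Ruppert [14], and Karandikar and Rao [5], but their procedures take small steps along an essentially fixed drift. We know of no earlier result for general sequences of nonexpansive maps with orthogonal errors.

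Our method is to replace the random rotations of [2] by about $(\log n)^{p-1}$ nonrandom ones, built from error-free orbits.

**2. Basic lemmas.** The aim of this section is Lemma 6, which bounds the effect of the errors on the squared length of the process. Lemmas 1 and 2 adapt classical arguments.

Fix a dimension $q$ and an integer $r\ge1$. The sign $\lesssim$ allows a constant depending only on $q$ and $r$. Let $\lambda$ be an integer, sufficiently large in terms of $q$ and $r$, and put
$$L=\lambda^r,\qquad N=2^L,\qquad K_i=2^{\lambda^i}\quad(0\le i\le r),\qquad M=K_1 .$$
There are at most $N$ steps, step $n$ leading from time $n-1$ to time $n$. An interval $J=(s,t]$ is a set of consecutive steps. The errors $y_n$ are random vectors in $R^q$, and $\sigma_n\ge1/N$ are numbers such that

$$E\Big(\sum\langle u_n,y_n\rangle\Big)^2\le\sum\sigma_n^2|u_n|^2\quad\text{for all nonrandom }u_n. \tag{2}$$

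A *control* is a family of random variables $Q(J)\ge0$ such that $\sum Q(J_i)\le Q(J)$ for disjoint subintervals $J_i$ of $J$. Its *size* is its expectation on the whole time interval, divided by $\sum\sigma_n^2$. For example, $Q_0(J)=\sum_J(\lambda|y_n|^2+\sigma_n^2)$ has size $\lesssim\lambda$.

**LEMMA 1.** *Let the steps be partitioned into nonrandom intervals (cells), and let $A_n$ be nonrandom matrices of norm at most one. There is a control of size $\lesssim\log^2(2m)$ which majorizes $|\sum_JA_ny_n|^2$ whenever $J$ is a union of at most $m$ consecutive cells.*

**PROOF.** This is the square variation form of the Rademacher–Menshov argument; see [9]. Group the cells dyadically. Such a $J$ is a disjoint union of at most $2\log_2(2m)$ dyadic groups. Take $Q(J)=2\log_2(2m)\sum_I|\sum_IA_ny_n|^2$, where $I$ runs over the dyadic groups in $J$ with at most $m$ cells, and apply (2). ∎

A *system* is a sequence of nonrandom sets $\mathcal R_n\subset R^q\times R^q\times[0,\infty)$, each containing $(0,0,0)$, such that

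$$|w-w'|^2\le|v-v'|^2+a+a'\quad\text{for }(v,w,a),\,(v',w',a')\in\mathcal R_n. \tag{3}$$

The slack variable $a$ will permit an induction on the dimension.

**LEMMA 2.** *Every system can be enlarged so that, for each $z\in R^q$, the set $\mathcal R_n$ contains a triple $(z,\tau_n(z),0)$.*

**PROOF.** We follow the usual proof of Kirszbraun's theorem [7]. By Zorn's lemma and compactness it suffices, given $z$ and finitely many triples, to show that
$$\mu=\min_w\max_i\big(|w-w_i|^2-|z-v_i|^2-a_i\big)\le0 .$$
The minimizing $w$ is a weighted mean of those $w_i$ which attain the maximum. Taking means and variances with these weights, we get $\mu\le\operatorname{Var}w_i-\operatorname{Var}v_i-\bar a$. Averaging (3) over pairs shows that this is at most zero. ∎

All systems will be taken to be so enlarged. A *path* on $J=(s,t]$ is any sequence with
$$(v_{n-1},w_n,a_n)\in\mathcal R_n,\qquad v_n=w_n+y_n\qquad(n\in J),$$
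and $|v_n|\le N$ for $s\le n\le t$. Define its *loss* and *gain* by
$$b_n=|v_{n-1}|^2-|w_n|^2+a_n\ge0,\qquad g_n=|v_n|^2-|w_n|^2,$$
and write $a(J)$, $b(J)$, $g(J)$ for sums over $J$. Then

$$g(J)=|v_t|^2-|v_s|^2-a(J)+b(J), \tag{4}$$

$$|g_n|\le(|v_{n-1}|^2+a_n)/\lambda+2\lambda|y_n|^2. \tag{5}$$

A *scale* is a power of 2 in $[1/N,N]$. An interval $P=(s,t]$ is a *stretch of scale $h$* for the path if $h\le|v_n|\le5h$ for $s\le n\le t$ and $a(P)+b(P)<h^2$. By (4), a stretch has $|g(P)|\le25h^2$.

**LEMMA 3.** *Let a path on $J=(s,t]$ be given, and let $R$ be a nonnegative superadditive function of intervals. Suppose that $|g(P)|\lesssim h^2/\lambda+R(P)$ for all stretches $P\subset J$ of all scales $h$. Then*
$$|g(J)|\lesssim(|v_s|^2+a(J))/\lambda+R(J)+Q_0(J).$$

**PROOF.** Put $R'=R+Q_0$ and divide $J$ into parts from left to right. Suppose we have reached time $u$. If $|v_u|<2/N$, the next part is a single step, on which $|g|\lesssim a/\lambda+R'$ by (5). Otherwise choose the scale $h$ with $2h\le|v_u|<4h$. The next part $P$ is then the longest stretch of this scale starting at $u$ (possibly empty), with one step appended unless $J$ is exhausted. By the hypothesis and (5),

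$$|g(P)|\lesssim(h^2+a(P))/\lambda+R'(P). \tag{6}$$

If a step was appended, then either $(a+b)(P)\ge h^2$, or the length has left $[h,5h]$ and (4) gives $|g(P)|\ge2h^2$. Since $\lambda$ is large, (6) shows that $h^2\lesssim(a+b+R')(P)$ in both cases.

Only the last part can lack an appended step. For that part $h^2\le|v_u|^2$, and either $u=s$ or $|v_u|^2\lesssim(a+b+R')(P')$, where $P'$ is the preceding part. Summation now gives
$$|g(J)|\lesssim(|v_s|^2+a(J)+b(J))/\lambda+R'(J).$$
By (4), $b(J)\le|v_s|^2+a(J)+|g(J)|$, and the last term can be absorbed on the left. ∎

We next construct nonrandom directions along which a path, apart from its errors, has bounded variation.

**LEMMA 4.** *For each $h>0$ there are a control $D_h$ of size $\lesssim1$ and nonrandom vectors $z_n$ with $h/25\le|z_n|\le h$, which satisfy $z_n=\tau_n(z_{n-1})$ except at certain nonrandom steps (breaks) and have the following properties. For a path on $J$ put*
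$$e_n=z_n/|z_n|,\quad\xi_n=\langle v_n,e_n\rangle,\quad\eta_n=\langle w_n,e_n\rangle,\quad d_n=\eta_n-\xi_{n-1}.$$
*Let $m$ be the number of breaks in $J$, and let $H\ge h$.*

(i) *If $H\le|v_n|\le5H$ throughout, then $m\lesssim1+(b(J)+D_h(J))/h^2$.*

(ii) *If $|v_n|,|w_n|\le6H$ throughout, then, whatever the values of the errors,*
$$\sum_J|d_n|\lesssim b(J)/h+(1+m)H+\Big|\sum_J\langle e_n,y_n\rangle\Big|.$$

**PROOF.** Choose finitely many unit vectors $\nu$ so that every unit vector has inner product at least $0.9$ with one of them. At the initial time $u$ start the orbits $z^\nu_u=h\nu$, $z^\nu_n=\tau_n(z^\nu_{n-1})$. Their lengths do not increase. Let $u'$ be the first time at which all are shorter than $h/25$. For $u\le n<u'$ let $z_n$ follow one orbit which has length at least $h/25$ at time $u'-1$. Call step $u'$ a break, call $(u,u']$ a cycle, and start afresh at time $u'$. If there is no such $u'$, follow an orbit which survives to the end.

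For any orbit $z$, (3) gives

$$2\langle w_n,z_n\rangle-|z_n|^2\ge2\langle v_{n-1},z_{n-1}\rangle-|z_{n-1}|^2-b_n. \tag{7}$$

Consider a cycle $C\subset J$ in case (i). For a suitable $\nu$, the quantity $2\langle v_n,z_n^\nu\rangle-|z^\nu_n|^2$ is at least $0.8hH$ at the start of $C$ and at most $0.4hH$ at its end. By (7),
$$b(C)+2\Big|\sum_C\langle z_n^\nu,y_n\rangle\Big|\ge0.4h^2 .$$
This proves (i), with $D_h(J)=\sum_{C\subset J}\sum_\nu|\sum_C\langle z^\nu_n/h,y_n\rangle|^2$.

In case (ii), (7) shows that away from breaks the negative part of $d_n$ satisfies
$$d_n^-\lesssim\big(b_n+H(|z_{n-1}|-|z_n|)\big)/h .$$
At a break $|d_n|\le12H$. Hence $\sum d_n^-\lesssim b(J)/h+(1+m)H$. Since $\sum d_n=\xi_t-\xi_s-\sum\langle e_n,y_n\rangle$, (ii) follows. ∎

The gain splits into a part along $e_n$ and a transverse part. For the first, put $u_n=\xi_n-\eta_n$ and let $\omega$ be the largest absolute sum of $u_n$ over a subinterval of $J$. Then
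$$\sum_J(\xi_n^2-\eta_n^2)=2\sum_J(\xi_s+d_{s+1}+\dots+d_n)u_n+\Big(\sum_Ju_n\Big)^2 .$$
Summation by parts gives

$$\Big|\sum_J(\xi_n^2-\eta_n^2)\Big|\le\Big(|\xi_s|+\sum_J|d_n|\Big)^2\Big/\lambda+2\lambda\omega^2. \tag{8}$$

For the second, let $U_n$ be the projection on $e_n^\perp$, identified isometrically with $R^{q-1}$. Define the *transverse system* $\mathcal R(h,H)$ by the triples
$$(U_{n-1}v,\ U_nw,\ a+24H|d|),\qquad d=\langle w,e_n\rangle-\langle v,e_{n-1}\rangle,$$
where $(v,w,a)\in\mathcal R_n$ and $|v|,|w|\le6H$. It satisfies (3) because $(\xi-\xi')^2-(\eta-\eta')^2\le24H(|d|+|d'|)$ for any two such triples. A path with $|v_n|,|w_n|\le6H$ projects to a path of this system, whose errors $U_ny_n$ again satisfy (2). Marking the quantities of the projected path by $\perp$, we have

$$g_n=\xi_n^2-\eta_n^2+g_n^\perp,\qquad c_n:=a_n^\perp+b_n^\perp\le a_n+b_n+60H|d_n|. \tag{9}$$

An induction on $q$ now costs a factor $L$ per dimension for the choice of scale, and a further $L^2$ from Lemma 1. The next lemma, applied in the plane, essentially removes this further factor.

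Let $\Theta_0,\dots,\Theta_r$ be disjoint sets with $|\Theta_i|\lesssim(L/\lambda^i)^2$. Suppose that each member of $\Theta_i$, $i<r$, has a parent in $\Theta_{i+1}$, and that each member $\theta$ of these sets carries nonrandom orthogonal $2\times2$ matrices $O_n^\theta$. Let $\theta_0\in\Theta_0$ have ancestors $\theta_1,\dots,\theta_r$, and let $f=\{f_n\}$ be the sequence of first rows, or of second rows, of $O_n^{\theta_0}$. Call $J$ *regular for $f$* if, for each $i\ge1$, it splits into at most $K_i^{10}$ intervals on each of which the values $O_n^{\theta_i}f_n$ have diameter at most $M^{-1/2}$. Subintervals of a regular interval are regular.

**LEMMA 5.** *There is a control $V$ of size $\lesssim\lambda^2L^2$ such that $|\sum_J\langle f_n,y_n\rangle|^2\le V(J)$ for every such $f$ and every $J$ regular for $f$.*

**PROOF.** Put $\delta_0=M^{-1/2}$ and $\delta_{i+1}=\delta_i^{1/3}$. Say that $J$ is *$i$-flat* for $f$ if $O_n^{\theta_i}f_n$ has diameter at most $\delta_i$ on $J$. We first show that there is a control $F$ of size $\lesssim1$ such that

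$$\Big|\sum_J\langle f_n,y_n\rangle\Big|^2\lesssim\Big|\sum_JO_n^{\theta_i}y_n\Big|^2+F(J)\quad\text{whenever $J$ is $i$-flat for $f$.} \tag{10}$$

Write $O_n=O_n^{\theta_i}$, and let $u_I$ be the first value of $O_nf_n$ on an interval $I$. Split $J$ into $\lesssim L$ dyadic intervals $I$. Then $\sum_J\langle f_n,y_n\rangle$ equals
$$\Big\langle u_J,\sum_JO_ny_n\Big\rangle+\sum_I\Big[\sum_{n\in I}\langle O_nf_n-u_I,O_ny_n\rangle+\Big\langle u_I-u_J,\sum_{n\in I}O_ny_n\Big\rangle\Big].$$
We may therefore take for $F(J)$ the sum of
$$L\Big|\sum_{n\in I}\langle O_nf_n-u_I,O_ny_n\rangle\Big|^2+L\delta_i^2\Big|\sum_{n\in I}O_ny_n\Big|^2$$
over all $f$, all $i$, and all dyadic $I\subset J$ which are $i$-flat for $f$. Its size is $\lesssim L^4\delta_r^2\le1$.

We now prove the assertion for regular $i$-flat intervals, by downward induction on $i$. This suffices, since every interval is $0$-flat. For $i=r$ it follows from (10), Lemma 1, and $|\Theta_r|\lesssim1$.

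Let $i<r$, $m=K_{i+1}^{10}$, and $S_n=O_n^{\theta_{i+1}}(O_n^{\theta_i})^T$. Form two partitions of the time axis, each from left to right into cells that are as long as possible. On a cell of the first, there is to be a unit vector $u^*$ for which $S_nu^*$ has diameter at most $3\delta_i$. On a cell of the second, $S_n$ is to have diameter at most $\delta_{i+1}/2$ in operator norm. Both partitions depend only on $\theta_i$.

Let $J$ be regular and $i$-flat, and put $u=u_J$. On $J$ we have $|S_nu-O_n^{\theta_{i+1}}f_n|\le\delta_i$. So $J$ splits into at most $m$ pieces on which $S_nu$ has diameter at most $3\delta_i$. By maximality, no piece contains the first points of two cells of the first partition. Thus $J$ consists of at most $m$ consecutive cells and at most two ends, each end lying within a cell.

Consider an end $J'$ and the vector $u^*$ of its cell. If $u$ is within $\delta_i^{1/2}$ of $\pm u^*$, then $J'$ is $(i+1)$-flat. Otherwise every unit vector is a combination of $u$ and $u^*$ with coefficients $\lesssim\delta_i^{-1/2}$. Hence $S_n$ has diameter $\lesssim\delta_i^{1/2}$ on the intersection of $J'$ with any piece. As before, $J'$ then consists of at most $m$ consecutive cells of the second partition and at most two ends, and these ends are $(i+1)$-flat.

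We have divided $J$ into at most four $(i+1)$-flat intervals and at most three unions of at most $m$ cells. The induction hypothesis applies to the former. To the latter we apply (10) and Lemma 1, summed over $\theta_i$. This adds a control of size $\lesssim(L/\lambda^i)^2\lambda^{2i+2}=\lambda^2L^2$. ∎

**LEMMA 6.** *Let a system in $R^q$ be given, $q\ge2$.*

(a) *For each scale $h$ there is a control $Q_h$ such that, for every path and every stretch $P$ of scale $h$,*
$$|g(P)|\lesssim h^2/\lambda+Q_h(P).$$
*If $q=2$, a single control of size $\lesssim\lambda^3L^2$ serves for all $h$. If $q\ge3$, each $Q_h$ has size $\lesssim\lambda^3L^{q-1}$.*

(b) *There is a control $Q$ of size $\lesssim\lambda^3L^q$ such that, for every path on any $J=(s,t]$,*
$$|g(J)|\lesssim(|v_s|^2+a(J))/\lambda+Q(J).$$

**PROOF.** In each dimension (b) follows from (a) by Lemma 3, as there are $2L+1$ scales. In proving (a) we may always assume $Q_h(P)<h^2$, because $|g(P)|\le25h^2$.

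Suppose that $q\ge3$ and that (b) holds in dimension $q-1$. Let $Q^\perp$ be the control it provides for $\mathcal R(h,2h)$. By Lemma 1 choose a control $V_h$ of size $\lesssim L^2$ majorizing $|\sum_J\langle e_n,y_n\rangle|^2$ for all $J$, and put $Q_h=Q^\perp+\lambda V_h+D_h$. Lemma 4 gives $\sum_P|d_n|\lesssim h$, so $a^\perp(P)\lesssim h^2$. Then (8) and (9) yield (a).

It remains to prove (a) for $q=2$.

*The matrices.* Let $\Theta_0$ be the set of pairs of scales. For $i\ge1$ let $\Theta_i$ be a copy of the set of pairs of integral powers of $K_i$ in $[N^{-2},N]$. The parent of $(h,k)\in\Theta_0$ is found by rounding $h$ and $k/M$ down to powers of $K_1$. Later parents are found by rounding both entries down to powers of the next $K_i$. The ancestor $(h',k')\in\Theta_i$ of $(h,k)$ thus satisfies

$$h/K_i<h'\le h,\qquad k/K_i^2\le k'\le k/M. \tag{11}$$

For $\theta=(h,k)\in\Theta_i$, $0\le i\le r$, take the directions $e_n$ belonging to $h$, and the maps $\tau_n^\perp$ of Lemma 2 for the one-dimensional system $\mathcal R(h,K_ih)$. Define signs by $\epsilon_0=1$ and $\epsilon_n=\operatorname{sgn}\tau_n^\perp(\epsilon_{n-1}k)$, with $\operatorname{sgn}0=1$. Put
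$$O^\theta_nx=(\langle x,e_n\rangle,\ \epsilon_nU_nx).$$
For a path with $|v_n|,|w_n|\le6K_ih$, write $\chi_n=\epsilon_nU_nv_n$ and $\psi_n=\epsilon_nU_nw_n$. Then

$$|\psi_n^2-\chi_{n-1}^2|\le c_n,\qquad\text{and}\qquad c_n\ge k^2\ \text{ if }\ \chi_{n-1}\ge k,\ \psi_n\le0. \tag{12}$$

The first statement is immediate. In the second case, comparison with the triple $(\epsilon_{n-1}k,\tau_n^\perp(\epsilon_{n-1}k),0)$ gives $\psi_n^2\le(\chi_{n-1}-k)^2+a_n^\perp$, whence $b_n^\perp\ge k^2$.

Let $V$ be given by Lemma 5. By Lemma 1 there is a control $W$ of size $\lesssim L^4$ majorizing all the sums $|\sum_JO_n^\theta y_n|^2$, and also $D_{h'}$ for every power $h'$ of 2 in $[N^{-2},N]$. For all scales we shall use the control
$$\lambda V+W/M+\sum_{\text{scales }h}D_h+Q_0,$$
which has size $\lesssim\lambda^3L^2$.

Let $P$ be a stretch of scale $h$ on which this control is less than $h^2$. By Lemma 4(i), $P$ contains a bounded number of the breaks belonging to $h$. These steps are covered by (5), so we may assume that there are none. The sequence $z_n$ belonging to $h$ is then itself a path on $P$, with zero errors, zero slack, and total loss at most $h^2$.

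*The cuts.* Fix a scale $k\le4h$ and $i\ge1$. Let $\theta=(h',k')\in\Theta_i$ be the ancestor of $(h,k)$, and write $K=K_i$. We claim:

(13) *One can cut $P$ at $\lesssim K^8h^2/k^2$ steps so that, on each set of consecutive times not separated by a cut, $O_n^\theta v_n$ and $O_n^\theta z_n$ have diameter $\lesssim k/M$.*

In proving (13), the symbols $d,c,\chi,\psi$ refer to $\theta$, and a tilde marks the quantities of the path $z$. Since $W(P)<Mh^2$, Lemma 4(i) and (11) show that $P$ contains $\lesssim K^3$ breaks belonging to $h'$. By Lemma 4(ii) and (9), both paths have $\sum_P|d_n|\lesssim K^3h$ and $c(P)\lesssim K^4h^2$. Thus the superadditive function
$$\Phi(I)=W(I)+\sum_I\big(c_n+\tilde c_n+k'|d_n|+k'|\tilde d_n|\big)$$
has $\Phi(P)\lesssim K^4h^2$. Moving from left to right, cut at each step at which the value of $\Phi$ since the preceding cut reaches $k'^2$. By (11) this makes $\lesssim K^8h^2/k^2$ cuts.

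Between cuts $\Phi<k'^2$, so the first coordinate of either path varies by at most $2k'$. For the second coordinate we use (12).

- If $|\chi_{n-1}|<3k'$, then $|\chi_n|<5k'$.
- If $|\chi_{n-1}|\ge3k'$, then $\big||\psi_n|-|\chi_{n-1}|\big|\le c_n/3k'$, the numbers $\chi_n$ and $\psi_n$ have the same sign, and the sign cannot pass from plus to minus.

On a run of times with $|\chi|\ge3k'$, together with the time following it, the sign therefore changes at most once, and $|\chi|$ varies by less than $k'/3+2k'$. Consequently either $|\chi|\le8k'$ at all times between the two cuts, or these times form a single run. In the latter case we make one more cut at the change of sign, if there is one. This proves (13).

*The gain along $e_n$.* From now on $e_n$, $d_n$, $c_n$ and $\perp$ refer to $h$ and to $\mathcal R(h,2h)$. Apply (13) with $k=h$. Since $|z_n|\ge h/25$, the vectors $O_n^\theta e_n$ have diameter $\lesssim1/M$ between cuts. So $P$ is regular for $\{e_n\}$, and in (8) we have $\omega^2\le V(P)<h^2$. Lemma 4(ii) gives $\sum_P|d_n|\lesssim h$, and hence
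$$\Big|\sum_P(\xi_n^2-\eta_n^2)\Big|\lesssim h^2/\lambda+\lambda V(P),\qquad a^\perp(P)\lesssim h^2 .$$

*The transverse gain.* For $I\subset P$ let $n_{k,i}(I)$ be the number of the cuts (13) in $I$, and put
$$R(I)=\sum_{k\le4h}\ \sum_{i\ge1}k^2K_i^{-9}n_{k,i}(I).$$
This function is additive, and $R(P)\lesssim Lh^2/M\le h^2/\lambda$. By Lemma 3, applied to the transverse path, the proof will be complete if every transverse stretch $I\subset P$ of scale $k$ satisfies

$$|g^\perp(I)|\lesssim k^2/\lambda+\lambda V(I)+R(I)+Q_0(I). \tag{14}$$

Here necessarily $k\le4h$, and we may assume $R(I)+Q_0(I)<k^2$. Then $n_{k,i}(I)<K_i^9$ for each $i\ge1$, and $|y_n|<k$ on $I$.

Let $\chi,\psi$ now refer to $(h,k)\in\Theta_0$, and let $f_n$ be the second row of the corresponding matrix. On $I$ the numbers $\psi_n$ and $\chi_n$ have the same sign. Since $c(I)<k^2$, (12) shows that $\chi$ changes sign at most once. At every other step $|\psi_n-\chi_{n-1}|\le c_n/k$, so that $\sum_I|\psi_n-\chi_{n-1}|\lesssim k$.

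Further, $\chi_nf_n$ is the component of $v_n$ orthogonal to $z_n$, with $|\chi_n|\ge k$ and $|v_n|\lesssim|z_n|$. By (13), for each ancestor $\theta$ the vectors $O_n^\theta f_n$ have diameter $\lesssim1/M$ on any set of consecutive times containing neither a cut nor the change of sign. Hence $I$ is regular for $f$. Lemma 5 and (8), with $\chi,\psi$ in place of $\xi,\eta$, give (14). ∎

**3. Convergence and divergence theorems.**

**THEOREM 1.** *Let $T_n:R^p\to R^p$ be nonrandom maps, let $X_0$ be arbitrary, and let*
$$X_n=T_n(X_{n-1})+Y_n .$$
*Assume*

$$E\,Y_mY_n^T=0\qquad(m\ne n), \tag{15}$$

$$|T_n(x)-T_n(x')|\le(1+\beta_n)|x-x'|\qquad(x,x'\in R^p), \tag{16}$$

$$|T_n(X_{n-1})|\le\max\big(\alpha_n,\ (1+\beta_n)|X_{n-1}|-\gamma_n\big). \tag{17}$$

*Here the $\beta_n\ge0$ are numbers with $\sum\beta_n<\infty$, and $\alpha_n,\gamma_n\ge0$ may be random, with $\alpha_n\to0$ and $\sum\gamma_n=\infty$ w.p.1. If (1) holds for some $\kappa>\max(2,p-1)$, then $X_n\to0$ w.p.1.*

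**PROOF.** By adjoining zero coordinates we may assume $p\ge3$. Let $B_n=\prod_{i\le n}(1+\beta_i)$, which increases to a finite $B$, and put
$$v_n=X_n/B_n,\qquad w_n=T_n(X_{n-1})/B_n,\qquad y_n=Y_n/B_n .$$
Let $\mathcal R_n$ consist of $(0,0,0)$ and those triples $(v,w,0)$ for which $w=T_n(B_{n-1}v)/B_n$ and $|w|\le|v|$. By (16) this is a system. By (17),

$$|w_n|\le\max(\alpha_n,\ |v_{n-1}|-\gamma_n/B), \tag{18}$$

so $(v_{n-1},w_n,0)\in\mathcal R_n$ whenever $|v_{n-1}|\ge\alpha_n$. Since $\sum|y_n|^2<\infty$ w.p.1, we also have $y_n\to0$ and $|v_n|=O(n^{1/2})$ w.p.1. By (15), (2) holds with $\sigma_n^2=E|Y_n|^2+n^{-2}$.

Choose $r$ with $p-1+3/r\le\kappa$. For large $j$ put $\lambda_j=2^j$, $L_j=\lambda_j^r$, $N_j=2^{L_j}$, and apply Lemma 6(a) to the steps in $I_j=(N_{j-1},N_j]$. On $I_j$ we have $\log_2n\ge2^{-r}L_j$, so the resulting controls satisfy
$$EQ_{h,j}(I_j)\lesssim\sum_{n\in I_j}\sigma_n^2(\log n)^\kappa .$$
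Let $\rho$ be a negative power of 2. By (1), $\sum_j\sum_{h\ge\rho}h^{-2}Q_{h,j}(I_j)$ has finite expectation, and so is finite w.p.1. Also $\sum1/\lambda_j<\infty$.

We now allow a stretch to meet several of the $I_j$, and apply Lemma 6(a) to each intersection. It follows that w.p.1 there is a time after which

- $\alpha_n<\rho/2$ and $|y_n|<\rho$;
- every stretch of dyadic scale $h\ge\rho$, with or without its next step appended, has $|g|\le h^2/2$.

Let $s$ be a later time with $|v_s|\ge2\rho$, and choose the dyadic $h\ge\rho$ with $2h\le|v_s|<4h$. The longest stretch of scale $h$ starting at $s$ is finite, because on it (18) gives $b_n\ge h\min(h/2,\gamma_n/B)$, and these bounds have infinite sum. Let $t$ be the step following it. If $b((s,t])<h^2$, then (4) gives $h\le|v_t|\le5h$, contrary to maximality. Hence $b((s,t])\ge h^2$, and by (4)
$$|v_t|^2\le|v_s|^2-\rho^2/2,\qquad |v_n|^2\le\tfrac98|v_s|^2\quad(s\le n\le t).$$
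After finitely many repetitions the length falls below $2\rho$. By (18) it can regain that level only at a value less than $3\rho$, and then the argument applies again. Thus $\limsup|v_n|\le4\rho$ w.p.1. Since $\rho$ is arbitrarily small, the theorem follows. ∎

*Remark:* Orthogonality entered only through (2). The theorem therefore also holds for $Y_n=c_nZ_n$, where $\{Z_n\}$ is a centered, weakly stationary sequence with bounded spectral density and the numbers $c_n$ satisfy $\sum c_n^2(\log n)^\kappa<\infty$. No mixing condition is needed.

Call $\{T_n\}$ *admissible* if the maps are nonrandom and nonexpansive, $T_n(0)=0$, and infinitely many of them vanish identically. Then (16) and (17) hold with $\alpha_n=\beta_n=2^{-n}$, and with $\gamma_n=1$ or $4^{-n}$ according as $T_n$ vanishes identically or not. We shall use Kirszbraun's theorem [7], that a nonexpansive map from a subset of $R^p$ into $R^p$ has a nonexpansive extension to $R^p$. For $m$ a power of 2, $(\epsilon_{\theta,l})$ will denote an $m\times m$ matrix with entries $\pm1$ and orthogonal columns.

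**THEOREM 2.** *Let $0\le\kappa<\max(2,p-1)$. There are admissible maps on $R^p$ and centered errors satisfying (1) and (15) such that, with $X_0=0$, $\limsup|X_n|>0$ w.p.1.*

**PROOF.** We use independent finite blocks of centered errors, separated by steps with $T_n\equiv0$ and $Y_n=0$. By the Borel–Cantelli lemma, divergence follows if in each block the process reaches a fixed distance from 0 with probability bounded below.

Suppose $p\le3$. Menshov's lemma ([11]; see [6]) provides a constant $c>0$ and, for each $m\ge2$, orthogonal real variables $Y_1,\dots,Y_m$ with $\sum EY_n^2\le(\log m)^{-2}$, whose largest absolute partial sum exceeds $c$ with probability at least $c$. Multiply them by one independent random sign, place them on the first axis, and let the maps be the identity. With $m=2^{2^j}$ in block $j$, (1) holds for $\kappa<2$.

Now let $p\ge4$, put $q=p-1$, and number the coordinates $x_0,\dots,x_q$. For block $j$, where $j$ is large, put
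$$\ell=2^j,\qquad m=\ell^q,\qquad A=m^6,\qquad c=1/(2qm).$$
A *type* is a vector $\theta=(\rho_1,\dots,\rho_q)$ with entries in $\{A,A^2,\dots,A^\ell\}$. There are $m$ types, and they index the rows of $(\epsilon_{\theta,l})$. Write $h_0=1$ and $h_i=(\rho_1\cdots\rho_i)^{-1/2}$.

The block is a period of level 0. A period of level $i<q$ consists of an opening step followed by $A^\ell$ periods of level $i+1$. A period of level $q$ consists of $m$ steps.

*The errors.* Choose $\theta$ uniformly. The block is *active*, and in each active period of level $i-1$ we choose $\rho_i$ subperiods uniformly at random to be active. There are thus $h_i^{-2}$ active periods of level $i$. Give each period an independent random sign $\pm$. The errors are zero, with the following exceptions.

- At the opening step of an active period of level $i<q$, the error is $\pm h_i/\sqrt m$ in coordinate $i$.
- At step $l$ of an active period of level $q$, the error is $\pm\epsilon_{\theta,l}h_q/m$ in coordinate $q$.

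Errors carrying independent signs are orthogonal. For a given period of level $q$, the product $P(\text{active}\mid\theta)\,h_q^2=A^{-\ell q}$ does not depend on $\theta$, so the errors within that period are orthogonal as well. In the block $\sum|Y_n|^2=p/m$. The logarithm of the number of steps up to the end of block $j$ is $O(j2^j)$. Since $\sum2^{-jq}(j2^j)^\kappa<\infty$, (1) holds.

*The maps.* At the first step of a period of level $i\le q$, the map sets $x_i$ to zero and fixes the other coordinates. At step $l\ge2$ of a period of level $q$, a state $x$ attainable under type $\theta$ is transformed by

$$x_i\mapsto(x_i^2+cx_q^2)^{1/2}\quad(i<q),\qquad x_q\mapsto(1-qc)^{1/2}\epsilon_{\theta,l-1}\epsilon_{\theta,l}\,x_q. \tag{19}$$

We first follow the process under these rules, and then check that they define a nonexpansive function of $x$ alone.

In an inactive period of level $q$ we have $x_q=0$ after the first step. After step $l$ of an active one,
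$$|x_q|=(h_q/m)\sum_{0\le n<l}(1-qc)^{n/2}\ge lh_q/(2m).$$
An active period of level $i$ contains $(h_i/h_q)^2$ active periods of level $q$, each of which adds at most $cmh_q^2\le h_q^2$ to $x_i^2$. Whenever (19) is applied with $x_q\ne0$, we therefore have

$$h_q/m\le|x_q|\le h_q,\qquad h_i^2/m\le x_i^2\le2h_i^2\quad(i<q). \tag{20}$$

At the end of the block, for every outcome,
$$x_0^2\ge h_q^{-2}\,c\sum_{l<m}\big(lh_q/(2m)\big)^2\ge1/(32q).$$

*Nonexpansiveness.* Since (19) preserves lengths, it is enough to show that it does not decrease the inner product of two attainable states $x,x'$. This also shows that it is single-valued. By Schwarz's inequality,

$$(x_i^2+cx_q^2)^{1/2}(x_i'^2+cx_q'^2)^{1/2}\ge|x_ix_i'|+c|x_qx_q'|. \tag{21}$$

Summing over $i<q$ settles the case in which the types agree or $x_qx_q'=0$.

Otherwise let $i+1$ be the last index at which the types differ. Their values of $h_q/h_i$ then differ by a factor of at least $A^{1/2}=m^3$. Put $t=c^{1/2}|x_q/x_i|$ and define $t'$ likewise. By (20), $t,t'\le1$, and they differ by a factor of at least $(m^3/2)^{1/2}$. For this $i$, the left side of (21) exceeds the right by
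$$|x_ix_i'|\Big(\sqrt{(1+t^2)(1+t'^2)}-1-tt'\Big)\ge c|x_qx_q'|\,\frac{(t-t')^2}{4tt'}\ge2|x_qx_q'|,$$
since $m$ is large. This makes up for any change of sign in the last coordinate. Kirszbraun's theorem extends the maps to $R^p$, and the extensions may be taken to fix 0 because (19) preserves lengths. ∎

*Remark:* Since $p$ is arbitrary in Theorem 2, no power of the logarithm in (1) suffices in an infinite-dimensional Hilbert space.

**THEOREM 3.** *For $p=1$ there are admissible maps and centered orthogonal errors with $EY_n^2=O(n^{-2})$ such that, with $X_0=0$, $X_n\to0$ w.p.1 but $\limsup EX_n^2\ge1/4$.*

**PROOF.** Use independent blocks of $m=2^j$ steps, $j=1,2,\dots$, with $T\equiv0$ at the first step of each. For $1\le\theta\le m$ put $h_\theta=(4m^2)^\theta$. With probability $m^{-3}h_\theta^{-2}$ the block has type $\theta$, and its errors are $\pm\epsilon_{\theta,l}h_\theta$, $1\le l\le m$, with one common random sign. With the remaining probability its errors vanish. The errors are centered and orthogonal, and each has variance $m^{-2}=O(n^{-2})$.

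At step $l\ge2$ send 0 to 0, and send a state $x$ of type $\theta$ to
$$\Big(1-\frac1{2m}\Big)\epsilon_{\theta,l-1}\epsilon_{\theta,l}\,x .$$
Such states satisfy $h_\theta\le|x|\le mh_\theta$. If $x$ has a higher type than $x'$, then $|x|\ge4m|x'|$, and so
$$\Big(1-\frac1{2m}\Big)(|x|+|x'|)\le|x|-|x'| .$$
The map is therefore nonexpansive and extends to the line. At the end of the block a state of type $\theta$ has $|x|\ge mh_\theta/2$, so that
$$EX_n^2\ge\sum_\theta m^{-3}h_\theta^{-2}(mh_\theta/2)^2=1/4 .$$
Convergence w.p.1 follows from Theorem 1. ∎
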